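# Unbounded Settling Time of Distributed Mirror Descent with Integral Feedback for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Shahrampour (2020b) showed that distributed mirror descent with integral feedback converges exponentially on strongly convex problems after a finite transient. We ask whether the constants of the problem bound this transient. We work on a compact convex domain with nonempty interior, with any strongly convex and Hölder continuous distance generating function, such as the negative entropy.

On every such domain and every connected network of at least two agents, the error can be of constant size at a time proportional to the smoothness constant. Here the minimizer is interior, and the strong convexity modulus and gradient bound are fixed. Our main result shows that for boundary minimizers, bounding the smoothness constant does not help either. On an explicit three-dimensional domain, two agents with costs $\frac12\|x-b_i\|^2$ and bounded $b_i$ can stay near the minimizer for an arbitrarily long time, after which one of them moves to distance $1/2$ from it. Thus neither the flow nor its Euler discretization with small steps has a uniform last-iterate rate.

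Finally, a compactness argument shows that the flow does converge uniformly, for bounded smoothness constant, if the minimizer is interior or the domain is a polytope, a ball or a planar set.

## 1 Introduction

In distributed optimization, agents on a network minimize a sum of private costs by exchanging information with their neighbors. A distributed method is usually judged by how many of the guarantees of the centralized method it retains. For mirror descent (Nemirovsky and Yudin, 1983) in continuous time, the centralized guarantee is very robust. The objective gap at time $t$ is at most $\Omega/t$ for every differentiable convex cost, where $\Omega$ is the range of the distance generating function (DGF); see Krichene et al. (2015).

*Integral feedback* enforces agreement without a diminishing step-size (Gharesifard and Cortés, 2014; Kia et al., 2015). Sun and Shahrampour (2020a) combined it with mirror descent and proved asymptotic convergence for a strongly convex global cost. Sun and Shahrampour (2020b) added local exponential stability. They concluded that each trajectory converges exponentially once it has reached a $\delta$-neighborhood of the equilibrium, which takes a finite time $T(\delta)$. This time was not estimated.

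The global rates in related work either restrict the DGF or concern averages. Borovykh et al. (2022) prove exponential convergence for interior minimizers and a DGF with Lipschitz gradient. Sun et al. (2021) certify exponential rates, under the same restriction on the DGF, for a variant that averages dual variables. This restriction excludes the entropy on a domain that touches a coordinate hyperplane. Yu and Açıkmeşe (2020) do not need it, but their $O(1/k)$ rate is for the averaged iterate. Known negative results concern the speed of convergence. Azizian et al. (2022) show that Bregman methods can have sublinear local rates at boundary solutions. Tang et al. (2019) give a Euclidean primal-dual flow that is semi-globally, but not globally, exponentially stable.

In this work, we show that the last iterate can fail to have any uniform rate, however slow. The domain, the DGF, the network and the starting point are fixed, and only the costs vary.

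- In the setting of Sun and Shahrampour (2020b), the time needed to settle within a *constant* distance of the minimizer grows at least linearly with the smoothness constant. This holds for every compact convex domain with interior, every strongly convex Hölder DGF and every connected network with at least two agents (Theorem 2).
- If boundary minimizers are allowed, the settling time is unbounded even for quadratic costs with identity Hessians and bounded data. This holds on one domain in $\mathbb R^3$, with two agents, for every such DGF, and also in discrete time with small steps (Theorem 3).
- For the flow with bounded smoothness constant, any such example needs a boundary minimizer, a non-polyhedral domain and at least three dimensions (Theorem 6).

We remark that the closest earlier result comes from learning in games. Cai et al. (2024) construct $2\times2$ bilinear games in which optimistic follow-the-regularized-leader has a constant duality gap arbitrarily late; see also Lazarsfeld et al. (2026). We borrow their idea that a solution near the boundary lets a dual variable accumulate for a long time and then overshoot. Their games have no strong convexity, and Theorem 6 rules out an analogous polyhedral example for our flow with uniformly smooth, strongly convex costs. Theorem 3 uses a different source of delay, namely a discontinuity of the set of optimal multipliers on a curved domain. We know of no earlier example of this failure for perfectly conditioned costs.

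## 2 Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_n$ for the all-ones vector, $\otimes$ for the Kronecker product and $A^\dagger$ for the pseudo-inverse. Bold letters stack the vectors of the agents, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$. The normal cone of $\mathcal X$ at $x$ is $N(x)=\{g:\langle g,a-x\rangle\le0\text{ for all }a\in\mathcal X\}$.

### 2.1 Distributed Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. The task is

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and differentiable on $\mathcal X$, with $\|\nabla f_i\|\le G$ and $\beta$-Lipschitz gradient. The sum $F$ is $\mu$-strongly convex, with $\mu>0$.

We denote this class of problems by $\mathcal P(\mu,G,\beta)$, and the minimizer by $x^\star$.

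### 2.2 Network Settings

**Assumption 2.** The network $\mathcal G$ is a connected undirected graph on $n\ge2$ agents.

Its Laplacian is $\mathcal L$, the neighborhood of agent $i$ is $\mathcal N_i$, and $\mathbf L=\mathcal L\otimes I_d$.

### 2.3 Mirror Descent

**Assumption 3.** The DGF $\phi:\mathcal X\to\mathbb R$ is $\mu_\phi$-strongly convex, and $|\phi(a)-\phi(x)|\le H\|a-x\|^\alpha$ for some $H$ and some $\alpha\in(0,1)$.

This covers the squared Euclidean norm, and the negative entropy when $\mathcal X$ lies in the nonnegative orthant. The gradient of $\phi$ may blow up at the boundary, but unbounded barriers are excluded.

Let $\Omega=\max\phi-\min\phi$ and $\phi^\star(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-\phi(x)\}$. The maximizer is $x=\nabla\phi^\star(z)$, which is a Lipschitz function of $z$. For every $a\in\mathcal X$, it satisfies

$$\langle z,a-x\rangle\le\phi(a)-\phi(x)\le\min\{\Omega,\;H\|a-x\|^\alpha\}.\tag{2}$$

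In place of the Bregman divergence we use the Fenchel coupling $E(a,z)=\phi^\star(z)+\phi(a)-\langle z,a\rangle$ (Mertikopoulos and Sandholm, 2016). With $x=\nabla\phi^\star(z)$, it satisfies

$$E(a,z)\ge\tfrac{\mu_\phi}{2}\|x-a\|^2,\qquad E(a,0)\le\Omega,\qquad\nabla_zE(a,z)=x-a.\tag{3}$$

Along the centralized flow $\dot z=-\nabla F(x)$ with $z(0)=0$, the value $F(x)$ is nonincreasing and $\frac{d}{dt}E(x^\star,z)\le F(x^\star)-F(x)$. Therefore

$$\tfrac\mu2\|x(t)-x^\star\|^2\le F(x(t))-F(x^\star)\le\Omega/t.\tag{4}$$

### 2.4 Distributed Mirror Descent with Integral Feedback

With $\nabla f(\mathbf x)=\mathrm{col}\{\nabla f_i(x_i)\}$, the algorithm is

$$\dot{\mathbf z}=-(\nabla f(\mathbf x)+\mathbf L\mathbf x+\mathbf y),\qquad\dot{\mathbf y}=\mathbf L\mathbf x,\qquad x_i=\nabla\phi^\star(z_i).\tag{5}$$

Its Euler discretization with step $\Delta$, whose $k$-th iterate is assigned the time $k\Delta$, is

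$$\mathbf z^{k+1}=\mathbf z^k-\Delta(\nabla f(\mathbf x^k)+\mathbf L\mathbf x^k+\mathbf y^k),\qquad\mathbf y^{k+1}=\mathbf y^k+\Delta\mathbf L\mathbf x^k.\tag{6}$$

Both start from $\mathbf z=\mathbf y=0$, so all agents start at the minimizer of $\phi$. Any other common value of $z_i(0)$ is covered by adding a linear function to $\phi$.

The *settling time* of a class $\mathcal P$ of problems is

$$T_{\mathcal P}(\delta)=\sup\Big\{t\ge0:\ \max_i\|x_i(t)-x^\star\|\ge\delta\ \text{ for some problem in }\mathcal P\Big\}.$$

An error bound that is valid on $\mathcal P$ and tends to zero exists if and only if $T_{\mathcal P}(\delta)<\infty$ for all $\delta>0$. By (4), the centralized settling time is at most $2\Omega/(\mu\delta^2)$, whatever $G$ and $\beta$ are.

## 3 Main Results

We first recall the result whose limits we study. It is not used in our proofs. We state explicitly that $x^\star$ is interior, since an equilibrium of (5) with $\sum_iy_i=0$ requires $\nabla F(x^\star)=0$.

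**Theorem 1 (Sun and Shahrampour, 2020a,b).** *Given Assumptions 1–3, suppose that $x^\star$ is interior, $\phi$ is differentiable, and $\nabla f_i$ and $\nabla^2\phi$ are continuously differentiable near $x^\star$. Then every agent in (5) converges to $x^\star$, and the equilibrium is locally exponentially stable.*

### 3.1 Coordinate Transformation

Let $\mathbf x^\star=\mathbf 1_n\otimes x^\star$ and $g=-\nabla F(x^\star)\in N(x^\star)$. Define

$$\tilde{\mathbf x}=\mathbf x-\mathbf x^\star,\qquad\mathbf p=-\nabla f(\mathbf x^\star)-\mathbf y,\qquad\mathbf h=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)+\mathbf L\mathbf x.$$

Then $\langle\mathbf h,\tilde{\mathbf x}\rangle\ge0$, and (5) becomes

$$\dot{\mathbf z}=\mathbf p-\mathbf h,\qquad\dot{\mathbf p}=-\mathbf L\tilde{\mathbf x},\qquad\textstyle\sum_ip_i=g.\tag{7}$$

It helps to view $z_i$ as the position of a particle with momentum $p_i$. In both of our examples, a very weak force slowly reverses the momentum of one particle. The particle then hits a steep part of $\phi^\star$ at high speed, and this collision is the late error.

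Write $\langle\mathbf a,\mathbf b\rangle_\dagger=\mathbf a^\top\mathbf L^\dagger\mathbf b$, with seminorm $\|\cdot\|_\dagger$. For any $\hat{\mathbf p}$ with $\sum_i\hat p_i=g$, put

$$V_{\hat{\mathbf p}}=\sum_iE(x^\star,z_i)+\tfrac12\|\mathbf p-\hat{\mathbf p}\|_\dagger^2.$$

This is the Lyapunov function of Sun and Shahrampour (2020a) with a free reference point. Since $\mathbf p-\hat{\mathbf p}$ lies in the range of $\mathbf L$, (3) and (7) give

$$\dot V_{\hat{\mathbf p}}=\langle\hat{\mathbf p},\tilde{\mathbf x}\rangle-\langle\mathbf h,\tilde{\mathbf x}\rangle\le\langle\hat{\mathbf p},\tilde{\mathbf x}\rangle.\tag{8}$$

In particular, $V_{\hat{\mathbf p}}$ is nonincreasing when $\hat{\mathbf p}$ belongs to the set of optimal multipliers

$$S(x^\star,g)=\Big\{\hat{\mathbf p}:\ \hat p_i\in N(x^\star),\ \textstyle\sum_i\hat p_i=g\Big\}.$$

Hölder continuity enters through the function $\psi(\rho)=\max\{1,\rho\}^{-1-\alpha}$, which is nonincreasing and integrable on every half-line $[-c,\infty)$. Since $1/(1-\alpha)\ge1+\alpha$,

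$$\rho\ge1,\quad\xi\ge0,\quad\rho\xi\le C\xi^\alpha\quad\Longrightarrow\quad\xi\le C^{1/(1-\alpha)}\psi(\rho).\tag{9}$$

In Sections 3.2 and 3.3, $C$ and $O(1)$ denote bounds that depend only on $\mathcal X$, $\phi$ and $\mathcal G$.

### 3.2 Lower Bound for Interior Minimizers

**Theorem 2.** *Given Assumptions 2–3, let $\mathcal X$ contain a ball of radius $r_0$. There are $G,c,\beta_0>0$ with the following property. For every $\beta\ge\beta_0$, some problem in $\mathcal P(1,G,\beta)$ has real-analytic costs and an interior minimizer, and the flow (5) satisfies*

$$\|x_n(t)-x^\star\|\ge r_0/2\qquad\text{for some }t\ge c\beta.$$

When $\phi$ is smooth in the interior, each of these problems has a locally exponentially stable equilibrium, as in Theorem 1. The transient before that behavior therefore has no bound in terms of $\mathcal X,\phi,\mathcal G,\mu$ and $G$.

**Proof.** *Geometry.* Choose a point of $\mathcal X$ farthest from the center of the ball. After a rigid motion, this point is $0$ and the center is $R\nu$, where $\nu$ is the first basis vector and $R\ge r_0$. Write $x=(\xi,x')\in\mathbb R\times\mathbb R^{d-1}$, so that $0\le\xi\le2R$ on $\mathcal X$.

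Let $x=\nabla\phi^\star(z)$, $q=\langle z,\nu\rangle$ and $q_0=4\Omega/R$. We claim that

$$\|x\|\le C\big(\|x'\|+\psi(-q)\big),\qquad\text{and}\qquad\|x\|\ge3r_0/4\ \text{ if }q\ge q_0.\tag{10}$$

The first bound is immediate unless $q<-1$ and $\xi>2R\|x'\|/r_0$. In that case the point $(\xi/2,x')=\frac{\xi}{2R}(R,2Rx'/\xi)$ lies in $\mathcal X$. Then (2) gives $|q|\xi/2\le H(\xi/2)^\alpha$, and (9) applies. For the second bound we may assume $\|x'\|\le r_0$. Then $(R,x')\in\mathcal X$, so (2) gives $q(R-\xi)\le\Omega$ and hence $\xi\ge3R/4$.

*The costs.* Let $\Lambda$ be a large constant and $0<\varepsilon\le r_0/4$. Put $\sigma=\varepsilon/\Lambda^2$, $|a|_\sigma=(\|a\|^2+\sigma^2)^{1/2}$ and $x^\star=\varepsilon\nu$. Define

$$f_i(x)=\tfrac12\|x-x^\star\|^2+\Lambda^2|x-x^\star|_\sigma-\frac{\Lambda\xi}{n-1}\quad(i<n),\qquad f_n(x)=\Lambda^2|x'|_\sigma+\Lambda\xi.$$

The point $x^\star$ is interior, and $\nabla F(x^\star)=0$. The problem lies in $\mathcal P(1,C\Lambda^2,\beta)$ with $\beta=1+\Lambda^4/\varepsilon$. By (8) with $\hat{\mathbf p}=0$, we have $\|\mathbf p(t)\|\le C\Lambda$ for all $t$. Set $T=\Lambda/(|\mathcal N_n|\varepsilon)$, so that $\sigma T\le1/\Lambda$.

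*The agents $i<n$.* Since $\langle a,\nabla|a|_\sigma\rangle\ge\|a\|-\sigma$,

$$\tfrac{d}{dt}E(x^\star,z_i)\le C\Lambda\|\tilde x_i\|-\Lambda^2(\|\tilde x_i\|-\sigma).$$

For large $\Lambda$, integration gives

$$\int_0^{3T}\|\tilde x_i\|\,dt\le2\Omega/\Lambda^2+6\sigma T\le C/\Lambda.\tag{11}$$

*Agent $n$.* Let $q(t)=\langle z_n(t),\nu\rangle$. Let $t_*$ be the first time at which $q=q_0$, or $\int_0^t\|x_n\|=1$, or $t=3T$. We have

$$\dot q=-\Lambda+\int_0^t\sum_{j\in\mathcal N_n}(\xi_j-\xi_n)+O(1).$$

By (11), on $[0,t_*]$ this yields

$$\dot q=\Lambda\Big(\frac tT-1\Big)+O(1),\qquad q=t\Big[\Lambda\Big(\frac t{2T}-1\Big)+O(1)\Big].\tag{12}$$

For large $\Lambda$, it follows that $q\le-\Lambda t/5$ when $t\le3T/2$, and $\dot q\ge\Lambda/3$ when $t\ge3T/2$. Consequently,

$$\int_0^{t_*}\psi(-q)\,dt\le\frac5\Lambda\int_0^\infty\psi+\frac3\Lambda\int_{-q_0}^\infty\psi\le\frac C\Lambda.$$

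Next, by (10),

$$\tfrac{d}{dt}E(0,z_n)\le C\Lambda\|x_n\|-\Lambda^2(\|x_n'\|-\sigma)\le C\Lambda\psi(-q)-\tfrac12\Lambda^2\|x_n'\|+\Lambda^2\sigma.$$

Integration gives $\int_0^{t_*}\|x_n'\|\le C/\Lambda$. Using (10) again, $\int_0^{t_*}\|x_n\|\le C/\Lambda<1$. Also $t_*\ne3T$, because (12) would then give $q(3T)\ge\Lambda T>q_0$.

Hence $q(t_*)=q_0$ and $t_*>T$. By (10), $\|x_n(t_*)-x^\star\|\ge3r_0/4-\varepsilon\ge r_0/2$. All requirements on $\Lambda$ were independent of $\varepsilon$. Fixing $\Lambda$ and noting that $T=(\beta-1)/(|\mathcal N_n|\Lambda^3)$ completes the proof. ∎

### 3.3 Lower Bound for Perfectly Conditioned Costs

Theorem 2 uses large Hessians. We now fix the Hessians to be the identity and let the domain produce the delay. Consider the compact convex set

$$\mathcal W=\big\{(u,v,s)\in\mathbb R^3:\ s^2+s^4\le u\le1,\quad0\le v\le30(u-s^2)\big\}.$$

The negative entropy satisfies Assumption 3 on a translate of $\mathcal W$. So does $\frac12\|x\|^2$ minus the square roots of the four constraint slacks, which is smooth inside $\mathcal W$ and steep on its whole boundary.

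**Theorem 3 (Main Result).** *Let $\mathcal X=\mathcal W$, let $\phi$ satisfy Assumption 3, and consider two agents joined by an edge. There is a constant $B$, depending only on $\phi$, with the following property. For every $\delta>0$ and all sufficiently large $T$, there are $b_1,b_2$ with $\|b_i\|\le B$ such that the flow (5) with $f_i(x)=\frac12\|x-b_i\|^2$ satisfies*

$$\max_i\|x_i(t)-x^\star\|\le\delta\ \text{ for all }t\in[T,2T],\qquad\|x_2(t)-x^\star\|\ge\tfrac12\ \text{ for some }t\in[2T,3T].$$

*The same holds for (6) with every step $0<\Delta\le\min\{1/2,\mu_\phi/3\}$. In particular, $T_{\mathcal P(2,G,1)}(1/2)=\infty$ for some finite $G$.*

**Proof.** We use Lemmas 4 and 5, which are proved afterwards.

*Step 1: the instance.* For large $\Lambda$ and small $\varepsilon>0$, put

$$x^\star=(\varepsilon^2+\varepsilon^4,0,\varepsilon),\qquad\nu=(-1,0,2\varepsilon+4\varepsilon^3),\qquad T=\frac{\Lambda}{30\varepsilon^4}.$$

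For $x\in\mathcal W$, let $m=u-s^2-s^4\ge0$. Convexity of $s^4$ and the definition of $\mathcal W$ give

$$\langle\nu,x-x^\star\rangle\le-m-(s-\varepsilon)^2,\qquad0\le v\le30(m+s^4).\tag{13}$$

In particular, $\nu\in N(x^\star)$. With $e_v=(0,1,0)$, set

$$\hat p_1=32\Lambda\nu,\qquad\hat p_2=2\Lambda\nu,\qquad b_1=x^\star+\hat p_1+\Lambda e_v,\qquad b_2=x^\star+\hat p_2-\Lambda e_v.$$

Then $-\nabla F(x^\star)=34\Lambda\nu$, so $x^\star$ is the minimizer and $\hat{\mathbf p}\in S(x^\star,g)$. Moreover, $p_i(0)=b_i-x^\star$.

We claim that there are $\Lambda_0,\varepsilon_0$ such that both conclusions hold, with $\delta=\varepsilon$, whenever $\Lambda\ge\Lambda_0$ and $\varepsilon\le\varepsilon_0$. The theorem then follows by fixing $\Lambda=\Lambda_0$. To prove the claim, take any sequence with $\Lambda\to\infty$ and $\varepsilon\to0$, each term using the flow or any admissible step. It suffices to establish both conclusions along a subsequence.

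For (6), we interpolate $\mathbf z$ and $\mathbf p$ linearly and hold $\mathbf x$ constant during each step. In both settings,

$$\dot z_i=p_i+O(1),\qquad\dot p_2=x_1-x_2.\tag{14}$$

In the discrete setting, Lemma 5 is applied at the most recent grid time. This does not affect the scaling limit below, since $\Delta/T\to0$.

*Step 2: two energy bounds.* For two agents, $\|\mathrm{col}\{-a,a\}\|_\dagger=\|a\|$. Thus (8), or Lemma 4, gives $V_{\hat{\mathbf p}}\le2\Omega+\Lambda^2/2$. For large $\Lambda$,

$$E(x^\star,z_i)\le\Lambda^2,\qquad\|p_i-\hat p_i\|\le\Lambda+C.\tag{15}$$

The initial momentum is also nearly an optimal multiplier. On $\mathcal W$ we have $s^2\le16/25$. Separating the cases $|s|\ge5\varepsilon$ and $|s|<5\varepsilon$ gives $s^4\le(s-\varepsilon)^2+625\varepsilon^4$. By (13),

$$\langle\mathbf p(0),\tilde{\mathbf x}\rangle\le\Lambda\big[-32m_1-32(s_1-\varepsilon)^2+30(m_1+s_1^4)\big]\le C\Lambda\varepsilon^4.$$

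Using $\mathbf p(0)$ as the reference point in (8) or Lemma 4, we obtain

$$\|p_2(t)-p_2(0)\|^2\le4\Omega+C\Lambda^2t/T.\tag{16}$$

*Step 3: the slow motion.* Write $z_i=(-r_i,q_i,w_i)$, $\rho_i=r_i-30\max\{q_i,0\}$ and $\pi=\langle p_2,e_v\rangle$. By (14) and (15), the functions $\tau\mapsto z_i(T\tau)/(\Lambda T)$ are uniformly Lipschitz on $[0,3]$. Pass to a uniformly convergent subsequence. We mark the rescaled limits with bars and put $\bar q=\bar q_2$. From (14)–(16), almost everywhere,

$$\bar q_1=-\bar q,\qquad|\bar q'|\le1,\qquad\bar r_1'\ge31,\qquad1\le\bar r_2'\le3,\qquad|\bar q'+1|\le C\sqrt\tau.$$

Hence $\bar\rho_1\ge\tau$ throughout. For small $\tau>0$ we have $\bar q<0$, and so $\bar\rho_2>0$. Let $\tau_*\le5/2$ be maximal such that $\bar\rho_2>0$ on $(0,\tau_*)$.

The function $\pi(T\tau)/\Lambda$ has derivative $(v_1-v_2)/(30\varepsilon^4)$. By Lemma 5(iii), this derivative is uniformly bounded on compact subintervals of $(0,\tau_*)$, and it tends to $-\operatorname{sign}\bar q$ where $\bar q\ne0$. By (14), every locally uniform limit of $\pi(T\tau)/\Lambda$ equals $\bar q'$. Therefore, on $(0,\tau_*)$, the function $\bar q$ is continuously differentiable, $\pi(T\tau)/\Lambda\to\bar q'$, and

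$$\bar q''=-\operatorname{sign}\bar q\quad\text{where }\bar q\ne0,\qquad\bar q(0)=0,\quad\bar q'(0+)=-1.$$

Since $\bar\rho_2=\bar r_2\ge\tau$ whenever $\bar q\le0$, it follows that $\tau_*>2$ and

$$\bar q(\tau)=\begin{cases}-\tau+\tau^2/2,&0\le\tau\le2,\\(\tau-2)-(\tau-2)^2/2,&2\le\tau\le\tau_*.\end{cases}$$

On $[1,2]$, both $\bar\rho_i$ are at least $1$. Lemma 5(iii) then gives $\|\tilde x_i\|\le C\varepsilon^2\le\varepsilon$ on $[T,2T]$, which is the first conclusion.

If $\tau_*=5/2$, then $\bar\rho_2(\tau_*)\le15/2-30\cdot3/8<0$, which is impossible. Hence

$$2<\tau_*<5/2,\qquad\bar\rho_2(\tau_*)=0,\qquad\bar q>0\ \text{ and }\ \bar q'>1/2\ \text{ on }(2,\tau_*).$$

*Step 4: the collision.* Suppose that the second conclusion fails along a subsequence. Fix a small $\eta\in(0,\tau_*-2)$, and let $J=[T(\tau_*-\eta),T(\tau_*+\eta)]$. By Lemma 5(i), $\rho_2>-4\Omega$ on $J$. For (6), this extends from grid times to all of $J$ because $\rho_2$ is a concave function of $z_2$.

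Far enough along the sequence, $r_2\ge\Lambda T$ on $[2T,3T]$, while $q_2>0$ and $\pi\ge\Lambda/2$ at the start of $J$. Let $J'$ be the maximal initial part of $J$ on which $\pi\ge\Lambda/4$. On $J'$, the variable $q_2$ increases, and

$$\dot\rho_2\le3\Lambda-30\Lambda/4+C\le-\Lambda.$$

Lemma 5(ii), with $c=1$, now gives

$$\int_{J'}v_2\,dt\le C\varepsilon^4\eta T+C\Big(1+\frac1\Lambda\int_{-4\Omega}^\infty\psi\Big)\le C\eta\Lambda+C.$$

The term $1$ covers the first partial step of (6). On later steps, the value of $\psi(\rho_2)$ at the most recent grid time is at most its current value.

The constant $C$ does not depend on $\eta$, so we may take $C\eta\le1/8$. Since $\dot\pi=v_1-v_2\ge-v_2$, we get $\pi\ge3\Lambda/8-C>\Lambda/4$ on $J'$. Hence $J'=J$. In the limit, $\bar\rho_2(\tau_*+\eta)\le\bar\rho_2(\tau_*)-\eta=-\eta$. This contradicts $\rho_2>-4\Omega$ on $J$. ∎

**Remark.** Other constant gains do not remove the effect for the flow. Replace $\mathbf L$ by $k_P\mathbf L$ in the first equation of (5) and by $k_I\mathbf L$ in the second, with $k_P\ge0$ and $k_I>0$. With time $\sqrt{k_I}\,t$ and momentum $\mathbf p/\sqrt{k_I}$, the system again has the form (7), with $\mathbf h$ bounded and $\langle\mathbf h,\tilde{\mathbf x}\rangle\ge0$. The proof uses nothing else about $\mathbf h$, so it applies with $b_i-x^\star$ multiplied by $\sqrt{k_I}$. Alternating the two costs around an even cycle gives the case $k_P=k_I=2$. This includes the ten-agent cycle of Sun and Shahrampour (2020b).

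It remains to prove the two lemmas. The first adapts the energy inequality of Yu and Açıkmeşe (2020) to (6). It also shows that the admissible steps are stable: taking $\hat{\mathbf p}\in S(x^\star,g)$ gives $\sum_k\|\tilde{\mathbf x}^k\|^2<\infty$ on each instance.

**Lemma 4.** *Consider (6) with two agents, $f_i=\frac12\|x-b_i\|^2$ and $\Delta\le\min\{1/2,\mu_\phi/3\}$. Let $\sum_i\hat p_i=g$, and let $V^k$ be $V_{\hat{\mathbf p}}$ evaluated at $(\mathbf z^k,\mathbf p^{k+1})$. Then $\mathbf p^1=\mathbf p^0$, and*

$$V^{k+1}-V^k\le\Delta\langle\hat{\mathbf p},\tilde{\mathbf x}^{k+1}\rangle-\tfrac\Delta2\|\tilde{\mathbf x}^{k+1}\|^2.$$

**Proof.** The agents start at the same point, so $\mathbf p^1=\mathbf p^0$. With $\mathbf M=I+(1-\Delta)\mathbf L$, we have

$$\mathbf z^{k+1}-\mathbf z^k=\Delta(\mathbf p^{k+1}-\mathbf M\tilde{\mathbf x}^k),\qquad\mathbf p^{k+2}-\mathbf p^{k+1}=-\Delta\mathbf L\tilde{\mathbf x}^{k+1}.$$

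The definition of $E$ gives

$$E(x^\star,z_i^{k+1})-E(x^\star,z_i^k)=\langle z_i^{k+1}-z_i^k,\tilde x_i^{k+1}\rangle-E(x_i^{k+1},z_i^k).$$

Write $\mathbf e=\tilde{\mathbf x}^{k+1}$ and $\mathbf d=\mathbf x^{k+1}-\mathbf x^k$. Using (3) and expanding the square,

$$V^{k+1}-V^k\le\Delta\langle\hat{\mathbf p},\mathbf e\rangle-\Delta\mathbf e^\top\mathbf M(\mathbf e-\mathbf d)+\tfrac{\Delta^2}2\mathbf e^\top\mathbf L\mathbf e-\tfrac{\mu_\phi}2\|\mathbf d\|^2.$$

The claim follows from $2\mathbf e^\top\mathbf M(\mathbf e-\mathbf d)\ge\mathbf e^\top\mathbf M\mathbf e-\mathbf d^\top\mathbf M\mathbf d$ and $I+\Delta\mathbf L\preceq\mathbf M\preceq3I$. ∎

**Lemma 5.** *Let $\Lambda\ge1$ and $0<\varepsilon\le1/3$, with $x^\star$ and $T$ as in Step 1. Let $z=(-r,q,w)$, $\rho=r-30\max\{q,0\}$ and $x=(u,v,s)=\nabla\phi^\star(z)$.*

*(i) If $\rho\le-4\Omega$, then $\|x-x^\star\|\ge1/2$.*

*For the remaining parts, suppose that $E(x^\star,z)\le\Lambda^2$ and $r\ge c\Lambda T$, where $c>0$. The constant $C_c$ depends only on $c$ and $\phi$.*

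*(ii) We have $v\le C_c(\varepsilon^4+\psi(\rho))$.*

*(iii) If $\rho\ge c\Lambda T$, then $\|x-x^\star\|\le C_c\varepsilon^2$ and $v\le C_c\varepsilon^4$. If also $|q|\ge c\Lambda T$, then*

$$\Big|\frac v{30\varepsilon^4}-1_{\{q>0\}}\Big|\le C_c(\varepsilon+\Lambda^{-2}).$$

**Proof.** For any point of $\mathcal W$, let $m=u-s^2-s^4$. Let $\ell=v$ if $q\le0$, and $\ell=30(u-s^2)-v$ if $q>0$. Both slacks are nonnegative, and

$$\langle z,(u,v,s)\rangle=-\rho m-|q|\ell+\chi(s),\qquad\chi(s)=ws-rs^2-\rho s^4.$$

For (i), apply (2) to the point with the same $s$ as $x$, first coordinate $1$ and $\ell=0$. This gives $4\Omega(1-u)\le\Omega$, so $u\ge3/4$. The first coordinate of $x^\star$ is less than $1/4$.

Part (ii) is trivial when $\rho\le1$, since $v\le30$. We may therefore assume $\rho\ge0$ from now on. Then $\chi$ is $2r$-strongly concave on $\{s:s^2+s^4\le1\}$. If $s_z$ is its maximizer there, then $\max_{\mathcal W}\langle z,\cdot\rangle=\chi(s_z)$. Hence every $a\in\mathcal W$ with third coordinate $s_a$ satisfies

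$$E(a,z)\ge\chi(s_z)-\chi(s_a)-\Omega\ge r(s_a-s_z)^2-\Omega.$$

Apply this to $x$, for which $E(x,z)=0$, and to $x^\star$. Since $r\ge c\Lambda^2/(30\varepsilon^4)$, we obtain

$$|s-\varepsilon|\le C_c\varepsilon^2.\tag{17}$$

Next, apply (2) to the point with the same $s$ as $x$ and with $m=\ell=0$. Its distance from $x$ is at most $31(m+s^4)$, so

$$\rho m+|q|\ell\le\min\{\Omega,\;C(m+s^4)^\alpha\}.\tag{18}$$

For $\rho\ge1$, either $m\le s^4$, or (9) gives $m\le C\psi(\rho)$. Together with (17) and $v\le30(m+s^4)$, this proves (ii).

In (iii), (18) gives $m\le C_c\varepsilon^4/\Lambda^2$. It gives the same bound for $\ell$ when $|q|\ge c\Lambda T$. The claims follow from (17), since $v=\ell$ for $q\le0$ and $v=30(m+s^4)-\ell$ for $q>0$. ∎

### 3.4 Tightness of the Examples

The next theorem shows that Theorem 2 needs a growing smoothness constant. It also shows that Theorem 3 needs a boundary minimizer, a non-polyhedral domain and three dimensions.

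**Theorem 6.** *Given Assumptions 2–3, fix $\mu>0$ and finite $G,\beta$. The flow (5) has $T_{\mathcal P}(\delta)<\infty$ for all $\delta>0$ in each of the following cases:*

*(a) $\mathcal P$ consists of the problems in $\mathcal P(\mu,G,\beta)$ with $\nabla F(x^\star)=0$, which include all those with an interior minimizer;*

*(b) $\mathcal P=\mathcal P(\mu,G,\beta)$, and $\mathcal X$ is a polytope or a Euclidean ball, or $d\le2$.*

**Proof.** Suppose instead that there are problems $f^k\in\mathcal P$ and times $t_k\to\infty$ with $\|\tilde{\mathbf x}^k(t_k)\|\ge\delta$. Normalize the costs to vanish at a common point. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, together with its gradients, to a problem $f\in\mathcal P$. Strong convexity gives $(x_k^\star,g_k)\to(x^\star,g)$. By Grönwall's inequality, the trajectories converge on bounded time intervals.

By Lemmas 7(i) and 8 below, the limit problem has $V_{\hat{\mathbf p}}(t_0)<\mu_\phi\delta^2/2$ for some $t_0$ and some $\hat{\mathbf p}\in S(x^\star,g)$. Lemma 7(ii) gives $\hat{\mathbf p}^k\in S(x_k^\star,g_k)$ converging to $\hat{\mathbf p}$ along a subsequence. For large $k$, the corresponding Lyapunov function of problem $k$ is therefore below $\mu_\phi\delta^2/2$ at time $t_0$. It is nonincreasing, so (3) gives $\|\tilde{\mathbf x}^k(t)\|<\delta$ for all $t\ge t_0$, a contradiction. ∎

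For the two lemmas, let $g\in N(x^\star)$ and define

$$\gamma(e)=\|e\|^2-\langle g,e\rangle,\qquad K(\lambda)=\{e\in\mathcal X-x^\star:\gamma(e)\le\lambda\},\qquad D(\lambda)=K(\lambda)-K(\lambda).$$

Both $\|e\|^2$ and $-\langle g,e\rangle$ are nonnegative on $\mathcal X-x^\star$. Positive constants $c,C$ may now depend on the problem, but not on the parameters $\theta,\eta,\lambda,T$ below.

**Lemma 7.** *Suppose that $g=0$, or that $\mathcal X$ is as in Theorem 6(b).*

*(i) For every $\theta\in(0,1)$, there is $\eta>0$ such that $K(\eta\lambda)\subset\theta D(\lambda)$ along a sequence $\lambda\to0$.*

*(ii) If $g_k\in N(x_k^\star)$ and $(x_k^\star,g_k)\to(x^\star,g)$, then every $\hat{\mathbf p}\in S(x^\star,g)$ is a subsequential limit of points of $S(x_k^\star,g_k)$.*

**Proof.** (i) Let $\lambda$ be small. If $g=0$, then $K(\lambda)\supset c\sqrt\lambda(\mathcal X-x^\star)$. Thus $D(\lambda)$ contains a ball of radius $c\sqrt\lambda$ about $0$, while $K(\eta\lambda)$ lies in the ball of radius $\sqrt{\eta\lambda}$. If $\mathcal X$ is a polytope, which includes $d=1$, then $\mathcal X-x^\star$ agrees with a cone near $0$. Hence $K(\theta^2\lambda)\subset\theta K(\lambda)\subset\theta D(\lambda)$.

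Now let $g\ne0$, and let $\mathcal X$ be planar or a ball with $d\ge2$. Split $e=e_\parallel+e_\perp$ along $g$ and orthogonally to it. Put $\omega(\lambda)=\max_{K(\lambda)}\|e_\perp\|$, so that $0<\omega(\lambda)\le\sqrt\lambda$. On $K(\lambda)$ we also have $\|e_\parallel\|\le\lambda/\|g\|$.

Since $K(\lambda)\supset c\lambda(\mathcal X-x^\star)$, the set $D(\lambda)$ contains a ball of radius $c\lambda$ about $0$. Moreover, every $e_\perp$ of norm $\omega(\lambda)$ is the orthogonal part of a point of $D(\lambda)$ with $\|e_\parallel\|\le\lambda/\|g\|$. This follows from $D=-D$ in the plane, and from rotational symmetry for the ball. By convexity,

$$\{e:\ \|e_\parallel\|\le\lambda/\|g\|,\ \|e_\perp\|\le\omega(\lambda)\}\subset C\,D(\lambda).$$

For $\eta\in(0,1)$, the inequality $\omega(\eta\lambda)\le\eta^{1/3}\omega(\lambda)$ holds for arbitrarily small $\lambda$. Otherwise, iterating the reverse inequality would contradict $\omega(\lambda)\le\sqrt\lambda$. For these $\lambda$ we get $K(\eta\lambda)\subset C\eta^{1/3}D(\lambda)$, and it remains to take $\eta$ small.

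(ii) The cone $N(x^\star)$ contains no line, because $\mathcal X$ has interior. If $g=0$, or if $g$ spans an extreme ray of $N(x^\star)$, then $\hat p_i=c_ig$ with $c_i\ge0$ and $\sum_ic_i=1$. We can then take $\hat p_i^k=c_ig_k$. This covers the ball and leaves two cases.

If $d=2$ and $g$ is interior to $N(x^\star)$, then so is $g_k$ for large $k$. Thus $x^\star$ is the unique maximizer of $\langle g_k,\cdot\rangle$ on $\mathcal X$, and $x_k^\star=x^\star$.

If $\mathcal X$ is a polytope, pass to a subsequence on which $N(x_k^\star)$ is a fixed cone. This cone contains $g$, so $\langle g,x_k^\star-x^\star\rangle=0$. The nonpositive numbers $\langle\hat p_i,x_k^\star-x^\star\rangle$ therefore all vanish, which gives $\hat p_i\in N(x_k^\star)$.

In both cases, $N(x_k^\star)$ is a fixed polyhedral cone containing every $\hat p_i$. Hoffman's bound (Hoffman, 1952) states that the distance to a nonempty polyhedron is at most the constraint violation times a constant depending only on the constraint matrix. The set $S(x_k^\star,g_k)$ contains $\mathbf 1_n\otimes g_k/n$, so it is nonempty. Its distance from $\hat{\mathbf p}$ is therefore at most $C\|g_k-g\|$. ∎

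Property (ii) fails on $\mathcal W$. In the instance of Theorem 3, $\mathbf p(0)$ is an optimal multiplier when $\varepsilon=0$, whereas every optimal multiplier has zero $v$-components when $\varepsilon>0$. This is a normal-cone analogue of the classical fact that convex decompositions can be discontinuous from dimension three onward (Papadopoulou, 1977).

**Lemma 8.** *Given Assumptions 1–3 and property (i) of Lemma 7, the flow (5) satisfies*

$$\inf\{V_{\hat{\mathbf p}}(t):\ t\ge0,\ \hat{\mathbf p}\in S(x^\star,g)\}=0.$$

**Proof.** *Dissipation.* We use restricted strong convexity, as in Shi et al. (2015). Let $\mathbf d$ be the deviation of $\mathbf x$ from its network average. Comparing with that average gives

$$\langle\nabla f(\mathbf x)-\nabla f(\mathbf x^\star),\tilde{\mathbf x}\rangle\ge\max\Big\{0,\ \tfrac\mu n(\|\tilde{\mathbf x}\|^2-\|\mathbf d\|^2)-2\beta\|\mathbf d\|\|\tilde{\mathbf x}\|\Big\}.$$

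Also $\mathbf x^\top\mathbf L\mathbf x\ge c\|\mathbf d\|^2$. Using the first bound when $\|\mathbf d\|/\|\tilde{\mathbf x}\|$ is small and the second otherwise, we get $\langle\mathbf h,\tilde{\mathbf x}\rangle\ge c\|\tilde{\mathbf x}\|^2$.

Apply (8) with $\mathbf p^\circ=\mathbf 1_n\otimes g/n$. It shows that $\mathbf p$ and $E(x^\star,z_i)$ are bounded, and that $\Gamma=\sum_i\gamma(\tilde x_i)$ is integrable on $[0,\infty)$. Thus $\mathbf z$ and $\mathbf x$ are Lipschitz in time, and $\tilde{\mathbf x}\to0$. Since $\|\mathbf h\|\le C\|\tilde{\mathbf x}\|$, we also have $\int_0^t\|\mathbf h\|\le C\sqrt t$.

*The reference point.* Fix $\theta$. Take $\eta$ and the sequence $\lambda\to0$ from Lemma 7(i), and put $T=1/\lambda$. Write $\operatorname{avg}$ for $\frac1T\int_{\sqrt T}^T$. Along a subsequence, $\mathbf z(T)/T\to\hat{\mathbf p}$. By (7), $\operatorname{avg}\mathbf p\to\hat{\mathbf p}$ and $\sum_i\hat p_i=g$. Dividing (2) by $T$ shows that $\hat p_i\in N(x^\star)$. Hence $\hat{\mathbf p}\in S(x^\star,g)$.

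*The coupling term.* For $e\in K(1/T)$ and $t\le T$,

$$\langle z_j,e\rangle\le E(x^\star,z_j)+\Omega\le C,\qquad\sum_j\langle z_j,e\rangle\ge t\langle g,e\rangle-C\sqrt t\,\|e\|\ge-C.$$

Hence $|\langle z_j,e\rangle|\le C$ on $K(1/T)$, and so $|\langle z_j,e\rangle|\le C\theta$ on $K(\eta/T)$. By convexity, $\tilde x_i/(1+T\Gamma/\eta)\in K(\eta/T)$. Therefore, for all $i,j$,

$$\operatorname{avg}|\langle z_j,\tilde x_i\rangle|\le C\theta\Big(1+\frac1\eta\int_{\sqrt T}^\infty\Gamma\,dt\Big)=C\theta+o(1).\tag{19}$$

Since $E(x^\star,z_i)=\langle z_i,\tilde x_i\rangle+\phi(x^\star)-\phi(x_i)$ and $\phi$ is continuous, $\operatorname{avg}E(x^\star,z_i)\le C\theta+o(1)$.

*The momentum term.* We compare two reference points, as in the argument of Opial (1967). Both $V_{\hat{\mathbf p}}$ and $V_{\mathbf p^\circ}$ converge, and their difference is $\frac12\|\hat{\mathbf p}\|_\dagger^2-\langle\mathbf p,\hat{\mathbf p}\rangle_\dagger$. So $\langle\mathbf p(t),\hat{\mathbf p}\rangle_\dagger$ converges, and averaging identifies its limit as $\|\hat{\mathbf p}\|_\dagger^2$. It follows that $\langle\mathbf z(T),\mathbf p(T)\rangle_\dagger/T\to\|\hat{\mathbf p}\|_\dagger^2$.

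Now average the virial identity

$$\tfrac d{dt}\langle\mathbf z,\mathbf p\rangle_\dagger=\|\mathbf p\|_\dagger^2-\langle\mathbf h,\mathbf p\rangle_\dagger-\mathbf z^\top\mathbf L^\dagger\mathbf L\tilde{\mathbf x}.$$

The last term is a fixed linear combination of the products in (19). Hence $\operatorname{avg}\|\mathbf p\|_\dagger^2\le\|\hat{\mathbf p}\|_\dagger^2+C\theta+o(1)$, which gives $\operatorname{avg}\|\mathbf p-\hat{\mathbf p}\|_\dagger^2\le C\theta+o(1)$.

Altogether, $\operatorname{avg}V_{\hat{\mathbf p}}\le C\theta+o(1)$. Since $\theta$ was arbitrary, the lemma follows. ∎

## 4 Conclusion

We studied the transient of distributed mirror descent with integral feedback on compact domains with strongly convex, Hölder continuous DGFs. For interior minimizers, the worst-case settling time of the flow is finite, but at a fixed accuracy it grows at least linearly with the smoothness constant. For boundary minimizers on the three-dimensional domain $\mathcal W$, it is infinite even for two quadratic costs with identity Hessians and bounded data. The centralized flow has a last-iterate rate $O(1/t)$ on all of these problems.

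Theorem 6 gives no explicit rate, and we do not know whether the linear dependence in Theorem 2 is sharp. Our lower bounds do not cover unbounded barriers. A full description of the domains with a finite settling time also remains open.
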